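# A Deterministic Order for Generalized Forward-Backward Splitting that Matches Random Sampling up to Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental splitting methods for a sum of $m$ maximally monotone operators, with or without a penalty term, usually visit the operators cyclically. In the worst case this costs a factor $m^2$ compared with independent random sampling. We construct an explicit periodic order for which the loss is $O(\log^8 m)$. The order depends only on $m$ and uses every operator once per pass. The result holds in every Hilbert space, with no linearity, continuity or boundedness assumption on the summands. We obtain ergodic estimates for monotone inclusions and convex feasibility problems, and a last-iterate rate under strong monotonicity. No order, random or adaptive, improves this rate by more than the logarithmic factor. The estimates apply once the number of passes exceeds a threshold that depends only on $m$ and is exponential in a power of $m$.

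**Keywords** Monotone inclusion · incremental method · penalization · derandomization

**Mathematics Subject Classification** 47H05 · 47H09 · 65K05 · 90C25

## 1 Introduction

Throughout, $\mathcal H$ is a real Hilbert space. Many large-scale models ask for the minimum of a sum of $m$ convex functions over the set of minimizers of another convex function. Their optimality conditions are instances of the following problem.

**Problem 1.1** Given maximally monotone operators $A_1,\dots,A_m:\mathcal H\rightrightarrows\mathcal H$ and cocoercive operators $B,C:\mathcal H\to\mathcal H$, find $x\in\mathcal H$ with
$$0\in\sum_{i=1}^mA_i(x)+B(x)+N_{\operatorname{zer}(C)}(x).$$

For $B=C=0$, Passty [14] proposed applying the resolvents $J_{\alpha A_i}=(I+\alpha A_i)^{-1}$ one after another. For $m=1$, Boţ and Csetnek [5], following Attouch, Czarnecki and Peypouquet [1], treated the constraint by a penalty step. Nimana and Petrot [10] combined the two ideas in the iteration
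$$x_{k+1}=J_{\alpha_kA_m}\cdots J_{\alpha_kA_1}\big(x_k-\alpha_kB(x_k)-\alpha_k\beta_kC(x_k)\big).\tag{1.1}$$
They proved weak ergodic convergence, and strong convergence under strong monotonicity.

The method is intended for large $m$, so its dependence on $m$ matters. Take $B=C=0$, let $u$ be a solution, choose $v_i\in A_i(u)$ with $\sum_i v_i=0$, and put $V^2=\sum_i\|v_i\|^2$. In the basic estimate [10, Lemma 3.1], one pass through the operators contributes an error of order $m^2\alpha_k^2V^2$. If the operators are sampled independently, as in [3, 4], the expected error of $m$ steps is only of order $\alpha_k^2V^2$. It is natural to ask whether randomness is responsible for this difference.

Sun and Ye [16] proved a quadratic gap between cyclic and randomized coordinate descent and asked for a deterministic variant that closes it. Xiao, Xiao and Sun [18] showed that two symmetrized orders do not. For smooth convex minimization, random reshuffling matches independent sampling by the coupling arguments of Nagaraj, Jain and Netrapalli [9] and Liu [6]. Those arguments require fresh randomness.

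For a deterministic order, the standard argument bounds the error of a pass in the order $\pi$ by
$$\alpha_k^2\sum_j\|v_{\pi(1)}+\dots+v_{\pi(j)}\|^2 .$$
Averaged over $\pi$, this is of order $m\alpha_k^2V^2$ (see [8]). Choosing $\pi$ from the data [7] can help in low dimension. However, when the $v_i$ are the vertices of a regular simplex, every $\pi$ gives the same value. This approach therefore cannot remove the last factor $m$, and we know of no earlier deterministic order that removes it for general monotone operators.

We construct an order that does so up to logarithms. Suppose that $B=C=0$ and that the moduli of strong monotonicity of the $A_i$ add up to $\gamma>0$. In units of $V^2/(\gamma^2k)$, and up to absolute constants, the worst-case squared error after $k$ passes is as follows.

| Order | Error | Reference |
|---|---|---|
| cyclic, with any step sizes | at least $m^2$, for $k\ge m$ | Proposition 5.1 |
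| arbitrary, even random or adaptive | at least $1$ | Proposition 5.1 |
| the order of Section 3 | at most $\log^8(m+1)$, for large $k$ | Theorem 3.3 |

The upper bound follows from an inequality for arbitrary nonexpansive maps (Theorem 3.1). Our order is built so that, for many time lags, the trajectory and its delayed copy apply the same map at a fixed proportion of all steps. Nonexpansiveness along these pairs of trajectories limits how well the current iterate can predict the next operator.

The proof borrows three tools from other areas: noise operators on product spaces [11], the decision tree argument of O'Donnell, Saks, Schramm and Servedio [12], and the use of Bernstein's inequality in Pisier's estimate of the Rademacher projection [15]. The period of the order is enormous. The result thus identifies what deterministic orders can achieve in the long run, but it does not give a practical schedule.

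Section 2 collects the tools. Section 3 contains the algorithm and the convergence results. Section 4 treats hierarchical minimization and feasibility problems, and Section 5 gives lower bounds.

## 2 Preliminaries

For monotone operators we follow [2]. The Fitzpatrick function of $C$ is
$$\varphi_C(u,p)=\sup_{x\in\mathcal H}\{\langle u,Cx\rangle+\langle x,p\rangle-\langle x,Cx\rangle\}\ \ge\ \langle u,p\rangle .$$
The constants implied by $\lesssim$ and $O(\cdot)$ are absolute. The symbol $\operatorname{avg}$ denotes the mean of a periodic sequence over one period.

Let $G=\prod_{a\in\mathcal A}\mathbb Z/q_a\mathbb Z$ be a finite product with the uniform probability. We write $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle_2$ for the norm and inner product of $L^2(G;\mathcal H)$. Let $E_a$ be averaging over coordinate $a$, and put $D_a=I-E_a$ and $E_P=\prod_{a\in P}E_a$. Every $f$ has the orthogonal decomposition
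$$f=\sum_{S\subset\mathcal A}f_S,\qquad f_S=\prod_{a\in S}D_a\prod_{a\notin S}E_a\,f .$$

Fix an integer $d\ge1$. An operator $T=\prod_a(E_a+\rho_aD_a)$ is called *admissible* if $e^{-3/d}\le\rho_a\le e^{-1/d}$ for all $a$. It multiplies $f_S$ by $\prod_{a\in S}\rho_a$. Equivalently, $Tf(r)=\mathbb Ef(r+\lambda)$, where the coordinates of $\lambda$ are independent and $\lambda_a$ is set to $0$ with probability $\rho_a$ and is otherwise uniform.

We write $T^P$ for the product with the factors $a\in P$ omitted. Let $T_*$ be the operator with all $\rho_a=e^{-1/d}$, and put
$$\|f\|_*^2=\|T_*f\|_2^2=\sum_Se^{-2|S|/d}\|f_S\|_2^2 .$$
The decomposition gives, for admissible $T$ and any $P\subset\mathcal A$,
$$\|Tf\|_2\le\|f\|_*\le\|f\|_2,\qquad \|f-E_Pf\|_*^2\le\sum_{a\in P}\|D_af\|_*^2\le d\|f\|_2^2.\tag{2.1}$$
If $|P|\le d$ and an indicator $\mathbf 1$ depends only on the coordinates in $P$, then multiplication by $\mathbf 1$ commutes with $T^P$. Hence
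$$\max\{\|\mathbf 1T^Pf\|_2,\ \|\mathbf 1f\|_*\}\le\|\mathbf 1T_*^Pf\|_2\le e\|f\|_*.\tag{2.2}$$

In a *decision tree*, each internal node inspects one coordinate, not inspected earlier on its branch, and branches according to a function of that coordinate.

**Lemma 2.1** *Consider a decision tree of depth at most $d$. For a leaf $i$, let $\mathbf 1_i$ be the indicator of reaching it and $P_i$ the set of coordinates on its branch. Let $\operatorname{pr}(a)$ be the probability that $a$ is inspected, and put*
$$\Gamma(f)^2=d\sum_a\operatorname{pr}(a)\|D_af\|_*^2 .$$
*Then, for admissible $T$,*

(i) $\sum_i\|\mathbf 1_iT_*^{P_i}f\|_2^2\le e^2\|f\|_*^2$;

(ii) $\sum_i\|\mathbf 1_iT_*^{P_i}(f-E_{P_i}f)\|_2^2\le e^2\Gamma(f)^2$;

(iii) $\sum_i\|\mathbf 1_i(Tf-E_{P_i}Tf)\|_2^2\le\Gamma(f)^2$.

*Proof* (i) Let $\mathcal K$ contain each coordinate independently with probability $e^{-2/d}$, and put $f^{\mathcal K}=E_{\mathcal A\setminus\mathcal K}f$. Then $\mathbb E\|f^{\mathcal K}\|_2^2=\|f\|_*^2$, and
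$$\|\mathbf 1_iT_*^{P_i}f\|_2^2=\mathbb E\big[\|\mathbf 1_if^{\mathcal K}\|_2^2\ \big|\ P_i\subset\mathcal K\big]\le e^2\,\mathbb E\|\mathbf 1_if^{\mathcal K}\|_2^2 .$$
Summing over $i$ proves (i).

(ii) For an internal node $\nu$, let $a_\nu$ be its coordinate and $S_\nu$ the set of coordinates inspected before it. Put $f_\nu=E_{S_\nu}D_{a_\nu}f$. Then $f-E_{P_i}f$ is the sum of the $f_\nu$ along the branch of $i$. The left side of (ii) is therefore at most
$$d\sum_\nu\ \sum_{i\text{ below }\nu}\|\mathbf 1_iT_*^{P_i}f_\nu\|_2^2 .$$
The event of reaching $\nu$ depends only on $S_\nu$, whereas $f_\nu$ and the subtree at $\nu$ do not depend on $S_\nu$. By (i) for that subtree, the inner sum is at most $e^2\,\mathbb P(\nu\text{ is reached})\|D_{a_\nu}f\|_*^2$. This proves (ii).

(iii) Repeat the last argument for $Tf$, without the operators $T_*^{P_i}$, and use $\|D_aTf\|_2\le\|D_af\|_*$. ∎

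**Lemma 2.2** *Let $j\ge1$ be an integer and let $\Phi$ be entire and real on $\mathbb R$. If $|\Phi|\le c$ on $[-1,1]$ and $|\Phi|\le2^jc$ on $\{|\zeta|\le2\}$, then $|\Phi'(0)|\le2jc$.*

*Proof* By Cauchy's estimates, the Taylor polynomial of degree $j$ differs from $\Phi$ by at most $c$ on $[-1,1]$. Apply Bernstein's inequality $|P'(0)|\le j\max_{[-1,1]}|P|$ to this polynomial. ∎

## 3 Convergence Results

### 3.1 The order and the algorithm

Let $M=2^d$ be the smallest power of two greater than $m$. We call $1,\dots,M$ *letters* and identify them with the elements of $\{0,1\}^d$. Put
$$\ell=M^9,\qquad b=M^{20},\qquad N=2Mb .$$

We generate permutations by the butterfly network, which also underlies Thorp's shuffle [17]. Its *switches* are the pairs $(j,c)\in\{1,\dots,d\}\times\{0,1\}^{d-1}$. Assigning $0$ or $1$ to each switch defines a permutation of $\{0,1\}^d$ as follows. For $j=1,\dots,d$ in turn, flip the $j$th digit of the current word if switch $(j,c)$ equals $1$, where $c$ lists the other digits of that word.

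Take $b$ disjoint copies $\mathcal A_0,\dots,\mathcal A_{b-1}$ of the set of switches, with indices read modulo $b$, and let $\mathcal A$ be their union. Assign to the elements $a\in\mathcal A$ the first $|\mathcal A|$ primes $q_a$ greater than $b$.

For $k\in\mathbb Z$, let $\pi_k$ be the permutation obtained by setting each switch $a\in\mathcal A_k$ to the parity of the remainder of $k$ modulo $q_a$. On the *block* $U_k=\{2Mk+1,\dots,2Mk+2M\}$, the order $(\omega_t)$ is
$$\pi_k(1),\dots,\pi_k(M),\ \pi_k(M),\dots,\pi_k(1).$$
It has period $n=N\prod_aq_a$, and $\log n\lesssim M^{22}$. We write $k(t)$ for the index of the block containing $t$.

**Algorithm 3.1** *Initialization*: Choose positive sequences $(\alpha_k)$ and $(\beta_k)$, an integer $k_0\ge0$ and a point $x_{k_0}\in\mathcal H$.

*Iterative Step*: Given $x_k$, put $\psi_{Mk}=x_k$. For $t=Mk+1,\dots,Mk+M$, compute
$$\psi_t=\begin{cases}J_{\alpha_kA_{\omega_t}}(\psi_{t-1}),&\omega_t\le m,\\ \psi_{t-1}-\alpha_kB(\psi_{t-1})-\alpha_k\beta_kC(\psi_{t-1}),&\omega_t=m+1,\\ \psi_{t-1},&\omega_t>m+1,\end{cases}$$
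and set $x_{k+1}=\psi_{Mk+M}$.

**Remark 3.1** A pass applies the same $m+1$ maps as (1.1), each exactly once. Only their order changes, and no additional vector is stored.

### 3.2 An estimate for periodic sequences

For a sequence $f:\mathbb Z\to\mathcal H$, put
$$(\Delta f)_t=f_{t-1}-f_t,\qquad f^\circ_t=\tfrac12(f_{t-1}+f_t).$$
We shall use the product rule $\Delta\langle f,g\rangle=\langle\Delta f,g^\circ\rangle+\langle f^\circ,\Delta g\rangle$. Let $f^\flat_t$ be the mean of $f$ over the block containing $t$, and let $\chi^i_t=M\mathbf 1_{\{\omega_t=i\}}-1$. Since every block is a palindrome,
$$\sum_{t\in U_k}\chi^i_tf_t=0\quad\text{whenever } f\text{ is affine on }U_k.\tag{3.1}$$

By the Chinese remainder theorem, $\mathbb Z/(n/N)\mathbb Z$ is the product group $G$ of Section 2. For an $n$-periodic sequence $f$ and $\tau\in\mathbb Z$, define a function on $G$ by $f[\tau](r)=f_{\tau+Nr}$. Then $f[\tau+N]$ is a translate of $f[\tau]$. We put
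$$\|f\|_2^2=\operatorname{avg}_\tau\|f[\tau]\|_2^2=\operatorname{avg}_t\|f_t\|^2,\qquad\|f\|_*^2=\operatorname{avg}_\tau\|f[\tau]\|_*^2 .$$
A noise operator acts on sequences by acting on each $f[\tau]$. It is then an average of shifts by multiples of $N$.

In the butterfly network there is exactly one route from each position to each letter. Hence $\omega[\tau]$ is computed by a decision tree of depth $d$, with one leaf per letter, that inspects only coordinates in $\mathcal A_{k(\tau)}$. We write $\mathbf 1_{\tau,i}$, $P_{\tau,i}$, $\operatorname{pr}_\tau$ and $\Gamma_\tau$ for the corresponding objects of Lemma 2.1.

As $b$ is invertible modulo $q_a$, switch $a$ takes its two values with probabilities $\frac12(1\pm1/q_a)$. It is consulted by exactly two positions in each half of its block. Consequently
$$|M\,\mathbb E\mathbf 1_{\tau,i}-1|\lesssim\frac db,\qquad\mathbb E\mathbf 1_{\tau,i}\le\frac2M,\qquad\sum_{\tau=1}^N\operatorname{pr}_\tau(a)=4.\tag{3.2}$$
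Define orthogonal projections on $n$-periodic sequences by $(\Pi f)[\tau]=E_{\mathcal A_{k(\tau)}}f[\tau]$ and $Q=I-\Pi$.

We also need a smoothing operator. For $t\in U_k$ let $\theta_t=(t-2Mk-\frac12)/(2M)$. Let $h_k(t)$ equal $\theta_t$ on $U_{k-1}$, equal $1-\theta_t$ on $U_k$, and vanish elsewhere. Define the kernels
$$W(t,s)=\frac1{2M(2\ell+1)}\sum_{|k-k'|\le\ell}h_k(t)h_{k'}(s),$$
$$W_i(t,s)=MW(t,s)\mathbf 1_{\{\omega_s=i\}},\qquad\widehat W(t,s)=W_{\omega_t}(t,s).$$
The kernel $W$ is symmetric and stochastic, and it is affine in each variable on each block. It is bounded by $1/(2M(2\ell+1))$ and vanishes unless $|k(t)-k(s)|\le\ell+1$. By (3.1), each $W_i$ is stochastic. Thus $\widehat W$ is symmetric and stochastic.

The operators $W$, $\Pi$ and $f\mapsto f^\flat$ commute with shifts by $N$, and they are contractions in both norms.

**Lemma 3.1** *Let $f$ and $x$ be $n$-periodic sequences.*

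(i) $\|W(f-f^\flat)\|_2\lesssim\ell^{-1}\|f\|_2$.

(ii) $\|QWf\|_*\le M^{-4}\|f\|_2$ *and* $\|WQf\|_*\le M^{-4}\|f\|_2$.

(iii) *There is an $n$-periodic $z$ with $\Delta z=W\Delta x$ and $\|z^\circ-Wx^\circ\|_2\lesssim M\ell^{-1}\|\Delta x\|_2$.*

*Proof* (i) Let $a_k$ and $a'_k$ be the means of $f_t$ and of $(\theta_t-\frac12)f_t$ over $U_k$. Then
$$\frac1{2M}\sum_th_k(t)f_t=\tfrac12(a_{k-1}+a_k)+a'_{k-1}-a'_k.\tag{3.3}$$
For $f-f^\flat$, only $a'_{k-1}-a'_k$ remains. The average of this expression over $2\ell+1$ consecutive indices telescopes, which gives (i).

(ii) By Jensen's inequality and (2.1),
$$\|(QWf)[\tau]\|_*^2\le\sum_sW(\tau,s)\sum_{a\in\mathcal A_{k(\tau)}}\|D_af[s]\|_*^2 .$$
Average over $\tau$ and interchange the sums. For fixed $s$, each block has total weight at most $1/(2\ell+1)$. At most $2\ell+3\le b$ consecutive blocks occur, so their sets $\mathcal A_k$ are disjoint. By (2.1),
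$$\|QWf\|_*^2\le\frac d{2\ell+1}\|f\|_2^2\le M^{-8}\|f\|_2^2 .$$
The second inequality follows because $T_*WQ$ is the adjoint of $T_*QW$.

(iii) Now let $a_k$ be the mean of $x^\circ$ over $U_k$, and put $\tilde a_k=(2\ell+1)^{-1}\sum_{|j-k|\le\ell}a_j$. Summation by parts gives $\sum_th_k(t)(\Delta x)_t=a_{k-1}-a_k$. Hence
$$W\Delta x=\frac1{2M}\sum_kh_k\,(\tilde a_{k-1}-\tilde a_k).$$
The sum of this sequence over $U_k$ is $\frac12(\tilde a_{k-1}-\tilde a_{k+1})$. We may therefore define $z$ by $\Delta z=W\Delta x$ and $z_{2Mk}=\frac12(\tilde a_{k-1}+\tilde a_k)$.

By (3.3), $W((x^\circ)^\flat)=\sum_kh_kz_{2Mk}$. On $U_k$, this linear interpolant differs from $z^\circ$ by at most $\|\tilde a_{k-1}-2\tilde a_k+\tilde a_{k+1}\|$. By telescoping, the root mean square of the last quantity is $O(M\ell^{-1}\|\Delta x\|_2)$. It remains to apply (i) to $x^\circ-(x^\circ)^\flat$, whose norm is $O(M\|\Delta x\|_2)$. ∎

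The next lemma is the main step of the paper.

**Lemma 3.2** *Let $x:\mathbb Z\to\mathcal H$ and $c:\mathbb Z\to[0,\infty)$ be $n$-periodic. Suppose that*
$$\sigma(t,s):=\langle(\Delta x)_t-(\Delta x)_s,\ x^\circ_t-x^\circ_s\rangle+c_t+c_s\ge0\quad\text{whenever }\omega_t=\omega_s .$$
*Then*
$$\frac1M\sum_{i=1}^M\big\|\operatorname{avg}(\chi^ix^\circ)\big\|^2\lesssim d^8\big(\|\Delta x\|_2^2+\operatorname{avg}c\big).$$

*Proof* By homogeneity, assume that $\|\Delta x\|_2^2+\operatorname{avg}c=1$.

*Step 1: removing the slow part of $x$.* Put
$$\delta^i=(W_i-W)\Delta x=W(\chi^i\Delta x),\qquad\xi^i=(W_i-W)x^\circ=W(\chi^ix^\circ).$$
We have $\sum_i\delta^i=0$, and Jensen's inequality gives
$$\frac1M\sum_i\|\delta^i\|_2^2\le\frac1M\sum_i\|W_i\Delta x\|_2^2\le1 .$$
By (3.1), $\xi^i=Wf^i$, where $f^i=\chi^i(x^\circ-(x^\circ)^\flat)$ satisfies $\|f^i\|_2\lesssim M^2$. Lemma 3.1(ii) yields
$$\|Q\delta^i\|_*\le M^{-3},\qquad\|Q\xi^i\|_*\lesssim M^{-2}.\tag{3.4}$$

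Define $g_t=(\Pi\delta^{i})_t$ and $g'_t=(Q\delta^{i})_t$, where $i=\omega_t$. Then $g+g'=(\widehat W-W)\Delta x$. Since $(\Pi\delta^i)[\tau]$ is independent of $\mathbf 1_{\tau,i}$, (3.2) gives $\|g\|_2^2\le2$. Hence $\|g'\|_2\lesssim1$. By (2.2) and (3.4), also $\|g'\|_*\lesssim M^{-2}$.

The sequences $Q\delta^i$ are affine on blocks and add up to zero. By (3.1), $g'$ therefore has sum zero on every block. Let $z'$ satisfy $\Delta z'=g'$ and $z'_{2Mk}=0$ for all $k$. Then $\|z'\|_2\lesssim M$ and $\|z'\|_*\lesssim M^{-1}$.

With $z$ from Lemma 3.1(iii), put $y=x-z-z'$ and $\varrho=z^\circ-Wx^\circ+(z')^\circ$. We obtain
$$\Delta y=(I-\widehat W)\Delta x+g,\qquad(I-W)x^\circ=y^\circ+\varrho,\qquad\|\varrho\|_*\lesssim M^{-1}.\tag{3.5}$$
The support of $W$ gives $\|(I-W)x^\circ\|_2\lesssim\ell M$. Since $\|\varrho\|_2\lesssim M$ and $\|\Delta y\|_2\lesssim1$, it follows that
$$\|y\|_2\lesssim M^{10}.\tag{3.6}$$

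Define the $N$-periodic functions $\operatorname{Inf}_a(\tau)=\|D_ay[\tau]\|_*^2$, and put
$$\Lambda^2=\frac dN\sum_{a\in\mathcal A}\max_\tau\operatorname{Inf}_a(\tau).$$
By (3.2),
$$\operatorname{avg}_\tau\Gamma_\tau(y^\circ[\tau])^2\le4\Lambda^2.\tag{3.7}$$

*Step 2: estimating the $\xi^i$.* We claim that
$$\frac1M\sum_i\|\xi^i\|_*^2\lesssim1+\Lambda^2.\tag{3.8}$$
By Lemma 3.1(i) and (ii), $\|\xi^i\|_*\le\|\Pi(f^i)^\flat\|_*+O(1)$. As $Wx^\circ$ is affine on blocks, (3.1) and (3.5) show that $(f^i)^\flat=(\chi^i(y^\circ+\varrho))^\flat$. Moreover, $\|\chi^i\varrho\|_*\lesssim M\|\varrho\|_*\lesssim1$ by (2.2), and $\Pi$ commutes with block averaging. Thus
$$\|\xi^i\|_*\le\|\Pi(\chi^iy^\circ)\|_*+O(1).$$
Fix $\tau$, and write $f=y^\circ[\tau]$ and $P=P_{\tau,i}\subset\mathcal A_{k(\tau)}$. Then
$$E_P(\chi^i[\tau]f)=ME_P\big(\mathbf 1_{\tau,i}(f-E_Pf)\big)+(M\,\mathbb E\mathbf 1_{\tau,i}-1)E_Pf .$$
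By the Cauchy–Schwarz inequality, the squared $*$-norm of the first term is at most
$$2M\,\|\mathbf 1_{\tau,i}T_*^P(f-E_Pf)\|_2^2 .$$
The second term has root mean square $O(1)$ by (3.2) and (3.6). Lemma 2.1(ii) and (3.7) now prove (3.8).

In the rest of Step 2, and in Steps 3 and 4, fix an admissible $T$. Split $\xi^i$ into $\Pi\xi^i$ and $Q\xi^i$. The first part does not depend on the coordinates in $P_{\tau,i}$, so multiplication by $\mathbf 1_{\tau,i}$ contributes a factor at most $2/M$ to its squared norm. The second part is controlled by (2.2) and (3.4). Hence (3.8) gives
$$\operatorname{avg}_\tau\sum_i\Big(\|\mathbf 1_{\tau,i}T\xi^i[\tau]\|_2^2+\|\mathbf 1_{\tau,i}T^{P_{\tau,i}}\xi^i[\tau]\|_2^2\Big)\lesssim1+\Lambda^2.\tag{3.9}$$

*Step 3: local averages of $\sigma$ are small.* For $\lambda\in G$, put
$$\bar\sigma(t,\lambda)=\sum_sW_{\omega_t}(t+N\lambda,s)\,\sigma(t,s)\ge0 .$$
By (3.1), the weights in this formula add up to one both over $s$ and over $t$. Also $\operatorname{avg}\langle\Delta x,x^\circ\rangle=0$. Expanding $\sigma$, we get
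$$\operatorname{avg}_t\bar\sigma(t,\lambda)=2\operatorname{avg}c-\operatorname{avg}_t\big\langle(\Delta x)_t,\ (W_{\omega_t}x^\circ)_{t+N\lambda}+(W_{\omega_t}x^\circ)_{t-N\lambda}\big\rangle .$$
Insert $W_ix^\circ=Wx^\circ+\xi^i$. By the symmetry of $W$ and Lemma 3.1(iii), the contribution of $Wx^\circ$ to the last average is
$$\operatorname{avg}_t\big(\langle(\Delta z)_t,x^\circ_{t+N\lambda}\rangle+\langle z^\circ_t,(\Delta x)_{t+N\lambda}\rangle\big)+O(1).$$
By the product rule, this is $O(1)$.

Now let $\lambda$ have the symmetric law associated with $T$, let $r\in G$ be uniform and independent of $\lambda$, and put $\bar\sigma_\tau=\mathbb E\,\bar\sigma(\tau+Nr,\lambda)$. The contribution of the $\xi^i$ is bounded by (3.9). We conclude that
$$\bar\sigma_\tau\ge0,\qquad\operatorname{avg}_\tau\bar\sigma_\tau\lesssim1+\Lambda.\tag{3.10}$$

*Step 4: a variation bound.* Put $F(\tau)=\langle y[\tau],Ty[\tau]\rangle_2$. We claim that
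$$\operatorname{avg}_\tau|F(\tau-1)-F(\tau)|\lesssim1+\Lambda.\tag{3.11}$$

Let $X=(I-\widehat W)\Delta x$ and $Y=(I-\widehat W)x^\circ$, so that $\|X\|_2\le2$. Apply $I-\widehat W$ to $\sigma$ in both variables. The terms depending on only one variable disappear, and the result is $-\langle X_t,Y_s\rangle-\langle X_s,Y_t\rangle$.

The kernel $\widehat W$ connects only times carrying the same letter. So, if $\omega_t=\omega_s$ and $s=t+N\lambda$, the nonnegativity of $\sigma$ yields
$$\langle X_t,Y_s\rangle+\langle X_s,Y_t\rangle\le\bar\sigma(t,\lambda)+\bar\sigma(s,-\lambda).\tag{3.12}$$

Consider $\widehat T_\tau=\sum_i\mathbf 1_{\tau,i}T^{P_{\tau,i}}$. This is a symmetric Markov operator on $G$, and its transitions preserve $\omega[\tau]$. Under $T$, any $d$ given coordinates are all retained with probability at least $e^{-3}$. Hence the kernel of $\widehat T_\tau$ is at most $e^3$ times that of $T$. Averaging (3.12) with respect to $\widehat T_\tau$ gives
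$$\langle X[\tau],\widehat T_\tau Y[\tau]\rangle_2\le e^3\bar\sigma_\tau.\tag{3.13}$$

By (3.5),
$$\widehat T_\tau Y[\tau]=\widehat T_\tau y^\circ[\tau]+\widehat T_\tau\varrho[\tau]-\sum_i\mathbf 1_{\tau,i}T^{P_{\tau,i}}\xi^i[\tau].$$
In addition, for every $f\in L^2(G;\mathcal H)$,
$$(\widehat T_\tau-T)f=\sum_i\mathbf 1_{\tau,i}\Big(T^{P_{\tau,i}}(f-E_{P_{\tau,i}}f)-(Tf-E_{P_{\tau,i}}Tf)\Big).$$
The three parts of Lemma 2.1, together with (2.2), (3.5), (3.7) and (3.9), imply
$$\operatorname{avg}_\tau\|\widehat T_\tau Y[\tau]-Ty^\circ[\tau]\|_2^2\lesssim1+\Lambda^2.\tag{3.14}$$

Next take $f=y^\circ[\tau]$. Since $\sum_i\Pi\delta^i=0$,
$$\begin{aligned}\langle g[\tau],Tf\rangle_2={}&\sum_i\big\langle\mathbf 1_{\tau,i}\,g[\tau],\,Tf-E_{P_{\tau,i}}Tf\big\rangle_2\\&+\sum_i\Big(\mathbb E\mathbf 1_{\tau,i}-\frac1M\Big)\big\langle(\Pi\delta^i)[\tau],Tf\big\rangle_2 .\end{aligned}$$
Use Lemma 2.1(iii) and (3.7) for the first sum, and (3.2) and (3.6) for the second. This gives
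$$\operatorname{avg}_\tau|\langle g[\tau],Ty^\circ[\tau]\rangle_2|\lesssim1+\Lambda.\tag{3.15}$$

Finally, the symmetry of $T$ and (3.5) show that
$$F(\tau-1)-F(\tau)=2\langle X[\tau]+g[\tau],\,Ty^\circ[\tau]\rangle_2 .$$
By (3.10) and (3.13)–(3.15), the positive part of this difference has mean $O(1+\Lambda)$. The difference has mean zero, because $F$ is $N$-periodic. This proves (3.11).

*Step 5: separating the coordinates.* Choose signs $\epsilon_a$ for $a\in\mathcal A$ and $\epsilon'_\tau$ for $1\le\tau\le N$. For real $\zeta$, let $F_\zeta$ be the function $F$ corresponding to $\rho_a=\exp((\zeta\epsilon_a-2)/d)$. Thus
$$F_\zeta(\tau)=\sum_S\exp\Big(\frac1d\sum_{a\in S}(\zeta\epsilon_a-2)\Big)\|y[\tau]_S\|_2^2,$$
which extends to an entire function of $\zeta$. Put
$$\Phi(\zeta)=\frac1N\sum_{\tau=1}^N\epsilon'_\tau\big(F_\zeta(\tau-1)-F_\zeta(\tau)\big).$$
For $\zeta\in[-1,1]$ the noise operator is admissible, so $|\Phi(\zeta)|\lesssim1+\Lambda$ by (3.11). For complex $|\zeta|\le2$ we have $|\Phi(\zeta)|\le2\|y\|_2^2\lesssim2^{20d}$. Lemma 2.2 yields $|\Phi'(0)|\lesssim d(1+\Lambda)$.

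The derivative of $F_\zeta(\tau)$ at zero is $d^{-1}\sum_a\epsilon_a\operatorname{Inf}_a(\tau)$. Choosing the signs $\epsilon_a$ optimally, we obtain
$$\frac1N\sum_a\Big|\sum_{\tau=1}^N\epsilon'_\tau\big(\operatorname{Inf}_a(\tau-1)-\operatorname{Inf}_a(\tau)\big)\Big|\lesssim d^2(1+\Lambda).\tag{3.16}$$

We finish with a dyadic argument of Rademacher–Menshov type. The number $N$ is a power of two. Partition $(0,N]$ into the dyadic intervals $(\tau,\tau']$ of one given length, and take $\epsilon'$ constant on each interval, with independent random signs. Since $\mathbb E|\sum_j\pm t_j|\ge\max_j|t_j|$, inequality (3.16) gives
$$\frac1N\sum_a\max_{(\tau,\tau']}|\operatorname{Inf}_a(\tau)-\operatorname{Inf}_a(\tau')|\lesssim d^2(1+\Lambda).$$
There are $O(d)$ possible lengths. Every initial segment of $(0,N]$ is a disjoint union of dyadic intervals, at most one of each length. Therefore
$$\frac1N\sum_a\big(\max\operatorname{Inf}_a-\min\operatorname{Inf}_a\big)\lesssim d^3(1+\Lambda).$$
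On the other hand, (2.1) and (3.6) give
$$\sum_a\min\operatorname{Inf}_a\le\operatorname{avg}_\tau\sum_a\operatorname{Inf}_a(\tau)\le d\|y\|_2^2\lesssim dM^{20}\le N .$$
Hence $\Lambda^2\lesssim d^4(1+\Lambda)$, and so $\Lambda\lesssim d^4$.

Since $W$ and $T_*$ preserve means, $\|\operatorname{avg}(\chi^ix^\circ)\|\le\|\xi^i\|_*$. The lemma follows from (3.8). ∎

### 3.3 Main theorems

**Theorem 3.1** *Let $S_1,\dots,S_M:\mathcal H\to\mathcal H$ be nonexpansive, and let $\psi_t=S_{\omega_t}(\psi_{t-1})$ for $t_0<t\le t_0+L$. Let $u,v_1,\dots,v_M\in\mathcal H$ with $\sum_iv_i=0$. Put $V^2=\sum_i\|v_i\|^2$ and*
$$\mathcal E=\sum_{t=t_0+1}^{t_0+L}\|\psi_t-\psi_{t-1}\|^2+\max_{t_0\le t\le t_0+L}\|\psi_t-u\|^2 .$$
*Then*
$$\Big|\sum_{t=t_0+1}^{t_0+L}\langle v_{\omega_t},\psi_t-u\rangle\Big|\lesssim d^4\,V\sqrt{\Big(\frac LM+n^3\Big)\mathcal E}.\tag{3.17}$$

*Proof* Translate so that $u=0$. The partial sums of $(v_{\omega_t})$, counted from the start of a block, have norm at most $\sqrt MV$. By summation by parts, any interval of at most $n^2$ steps therefore contributes at most
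$$\sqrt MV(n+2)\sqrt{\mathcal E}\lesssim V\sqrt{n^3\mathcal E}.$$
Thus we may assume that $L=Rn$ for an integer $R\ge n$.

For $t_0\le t\le t_0+n$, put $\Psi_t=R^{-1}\sum_{j=0}^{R-1}\psi_{t+jn}$. Let $\delta=\Psi_{t_0}-\Psi_{t_0+n}$. Then
$$\|\delta\|\le\frac{2\sqrt{\mathcal E}}R\le2\sqrt{\frac{\mathcal E}L}.$$
Nonexpansiveness gives
$$\langle(\Delta\psi)_t-(\Delta\psi)_s,\ \psi^\circ_t-\psi^\circ_s\rangle\ge0\quad\text{if }\omega_t=\omega_s .$$
Average this inequality over all pairs of periods. For $t,s\in(t_0,t_0+n]$ with $\omega_t=\omega_s$, we get
$$\langle(\Delta\Psi)_t-(\Delta\Psi)_s,\ \Psi^\circ_t-\Psi^\circ_s\rangle+c'_t+c'_s\ge0,$$
where
$$c'_t=\frac1R\sum_{j=0}^{R-1}\langle(\Delta\psi)_{t+jn},\psi^\circ_{t+jn}\rangle-\langle(\Delta\Psi)_t,\Psi^\circ_t\rangle .$$
Taking $s=t$ shows that $c'_t\ge0$. Telescoping gives
$$\frac1n\sum_tc'_t=\frac{\|\psi_{t_0}\|^2-\|\psi_{t_0+L}\|^2}{2L}-\frac{\langle\delta,\Psi_{t_0}+\Psi_{t_0+n}\rangle}{2n}\lesssim\frac{\mathcal E}L .$$

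The sequence $x_t=\Psi_t+(t-t_0)\delta/n$ has equal endpoint values, so it extends periodically. It satisfies the hypothesis of Lemma 3.2 with $c_t=c'_t+\|\delta\|\,\|(\Delta\Psi)_t\|$. Moreover,
$$\|\Delta x\|_2^2+\operatorname{avg}c\lesssim\mathcal E/L .$$
Since $\sum_iv_i=0$, Lemma 3.2 yields
$$L\,\big|\operatorname{avg}_t\langle v_{\omega_t},x_t^\circ\rangle\big|=\frac LM\Big|\sum_i\langle v_i,\operatorname{avg}(\chi^ix^\circ)\rangle\Big|\lesssim d^4V\sqrt{\frac{L\mathcal E}M}.$$
The sum in (3.17) is obtained by replacing $x^\circ$ with $\Psi$ on $(t_0,t_0+n]$. Their difference has root mean square $O(\sqrt{\mathcal E/L})$, so the replacement costs only $O(V\sqrt{L\mathcal E/M})$. ∎

**Remark 3.2** For independent uniform letters and fixed $u,v_i$, one has $\mathbb E\langle v_{\omega_t},\psi_{t-1}-u\rangle=0$. The expectation of the sum in (3.17) is then at most $V\sqrt{(L/M)\,\mathbb E\mathcal E}$ in absolute value. Theorem 3.1 is a deterministic substitute for this fact. It remains valid when the maps and the vectors $v_i$ are chosen with full knowledge of the order.

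We now return to Problem 1.1.

**Assumption 3.1** The operator $\mathbf A=\sum_iA_i+B+N_{\operatorname{zer}(C)}$ has a zero. Each $A_i-\gamma_iI$ is monotone, where $\gamma_i\ge0$. The operators $B$ and $C$ are $\mu$- and $\eta$-cocoercive, respectively. The parameters satisfy $\alpha_k\le\mu/9$ and $\alpha_k\beta_k\le\eta/9$.

For $w\in\mathbf A(u)$, fix a decomposition
$$w=\sum_{i=1}^mv_i+B(u)+p,\qquad v_i\in A_i(u),\quad p\in N_{\operatorname{zer}(C)}(u).$$
From now on we put
$$V^2=\sum_{i=1}^m\|v_i\|^2+\|B(u)\|^2+\|p\|^2,$$
and, for given $\alpha,\beta>0$,
$$\mathcal R=d^8\alpha^2V^2+\alpha\beta\Big[\varphi_C\Big(u,\frac{2p}\beta\Big)-\Big\langle u,\frac{2p}\beta\Big\rangle\Big].$$
We also put $v_{m+1}=B(u)+p$, $v_i=0$ for $i>m+1$, and $\gamma_i=0$ for $i>m$.

**Lemma 3.3** *Under Assumption 3.1, suppose that $(\alpha_k,\beta_k)=(\alpha,\beta)$ during $K\ge n^3$ consecutive passes of Algorithm 3.1. Then every step of these passes is nonexpansive and satisfies*
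$$\begin{aligned}&\|\psi_t-u\|^2-\|\psi_{t-1}-u\|^2+\|(\Delta\psi)_t\|^2+2\alpha\gamma_{\omega_t}\|\psi_t-u\|^2\\&\qquad\le-2\alpha\langle v_{\omega_t},\psi_t-u\rangle+11\,\mathcal R\,\mathbf 1_{\{\omega_t=m+1\}}.\end{aligned}\tag{3.18}$$
*If $w=0$, then on every interval $(t_0,t_0+L]$ within these passes,*
$$\mathcal E+\alpha\sum_t\gamma_{\omega_t}\|\psi_t-u\|^2\le c_0\big(\|\psi_{t_0}-u\|^2+K\mathcal R\big),\tag{3.19}$$
*where $\mathcal E$ is as in Theorem 3.1 and $c_0\ge1$ is an absolute constant.*

*Proof* Resolvents are nonexpansive. The forward step is the mean of the nonexpansive maps $I-2\alpha B$ and $I-2\alpha\beta C$. For a resolvent step, (3.18) follows from $(\Delta\psi)_t\in\alpha A_{\omega_t}(\psi_t)$ and the monotonicity of $A_{\omega_t}-\gamma_{\omega_t}I$. For an identity step it is trivial.

For the forward step we argue as in [5]. Write $x=\psi_{t-1}$ and $s=x-\psi_t=\alpha Bx+\alpha\beta Cx$. By the definition of $\varphi_C$,
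$$2\alpha\langle p,x-u\rangle-\alpha\beta\langle Cx,x-u\rangle\le\mathcal R-d^8\alpha^2V^2=:\mathcal R'.$$
Cocoercivity and $Cu=0$ then give
$$\begin{aligned}\|\psi_t-u\|^2-\|x-u\|^2\le{}&\|s\|^2-2\alpha\langle v_{m+1},x-u\rangle+\mathcal R'\\&-2\alpha\mu\|Bx-Bu\|^2-\alpha\beta\eta\|Cx\|^2 .\end{aligned}$$
Inequality (3.18) now follows from the parameter bounds and the estimates
$$-2\alpha\langle v_{m+1},s\rangle\le\|s\|^2+\alpha^2\|v_{m+1}\|^2,$$
$$3\|s\|^2\le9\alpha^2\big(\|Bx-Bu\|^2+\|Bu\|^2+\beta^2\|Cx\|^2\big).$$

If $w=0$, then $\sum_{i\le M}v_i=0$ and $\sum_{i\le M}\|v_i\|^2\le2V^2$. Sum (3.18) over each initial part of the interval and apply Theorem 3.1. The left side of (3.19) is then bounded by an absolute multiple of
$$\|\psi_{t_0}-u\|^2+K\mathcal R+\sqrt{K\mathcal R\,\mathcal E}.$$
Young's inequality absorbs the last term. ∎

**Theorem 3.2** *Under Assumption 3.1, run $K\ge n^3$ passes of Algorithm 3.1 from $x_0$ with constant parameters $\alpha,\beta$. Let $z$ be the mean of $\psi_1,\dots,\psi_{MK}$. Let $u^*$ be a zero of $\mathbf A$, and let $\mathcal R^*$ be the quantity $\mathcal R$ for $(u^*,0)$. Then, whenever $w\in\mathbf A(u)$,*
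$$\langle w,z-u\rangle\lesssim\frac{\|x_0-u\|^2+\|x_0-u^*\|^2}{\alpha K}+\frac{\mathcal R+\mathcal R^*}\alpha .$$

*Proof* Every pass contains every letter once, so
$$\sum_t\langle v_{\omega_t},\psi_t-u\rangle=K\langle w,z-u\rangle+\sum_t\Big\langle v_{\omega_t}-\frac wM,\ \psi_t-u^*\Big\rangle .$$
Apply Theorem 3.1 to the last sum. After multiplication by $\alpha$, it is $O(\sqrt{K\mathcal R\,\mathcal E^*})$, where $\mathcal E^*$ is the quantity $\mathcal E$ for $u^*$. By (3.19), $\mathcal E^*\lesssim\|x_0-u^*\|^2+K\mathcal R^*$. Summing (3.18) completes the proof. ∎

If $\mathbf A$ is maximally monotone, for instance under the qualification condition of [10], its zeros are exactly the points $z$ with $\langle w,z-u\rangle\le0$ for all $w\in\mathbf A(u)$. For $B=C=0$, a step size of order $d^{-4}K^{-1/2}$ gives the ergodic rate $d^4K^{-1/2}$.

Under strong monotonicity we obtain a rate for the iterates themselves. The step sizes are of the usual order $1/k$, held constant between powers of two.

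**Theorem 3.3** *Let the operators satisfy Assumption 3.1 with $\gamma=\sum_i\gamma_i>0$, and let $u$ be the zero of $\mathbf A$. Suppose that, for some $\kappa\ge0$,*
$$\varphi_C(u,sp)-\langle u,sp\rangle\le\kappa s^2\|p\|^2\qquad\text{for all }s>0.\tag{3.20}$$
*Fix $0<\nu\le\eta/9$ and put*
$$\alpha_k=\frac{4c_0^2}{\gamma2^j}\quad\text{for }2^j\le k<2^{j+1},\qquad\beta_k=\frac\nu{\alpha_k}.$$
*Let $k_0\ge n^3$ be a power of two with $\alpha_{k_0}\le\mu/9$. Then, for every $k\ge k_0$,*
$$\|x_k-u\|^2\lesssim\Big(\frac{k_0}k\Big)^2\|x_{k_0}-u\|^2+\frac{V^2\log^8(m+1)+\kappa\|p\|^2/\nu}{\gamma^2k}.$$

*Proof* Let $Z=(d^8V^2+\kappa\|p\|^2/\nu)/\gamma^2$, and consider the $K=2^j$ passes from $x_K$ to $x_{2K}$. There $\alpha\gamma K=4c_0^2$, and (3.20) gives $K\mathcal R\lesssim Z/K$. By (3.19), some time $t$ in these passes satisfies
$$\|\psi_t-u\|^2\le\frac1{4c_0}\big(\|x_K-u\|^2+K\mathcal R\big).$$
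Applying (3.19) again, from this time onward, we obtain
$$\|x_{2K}-u\|^2\le\tfrac14\|x_K-u\|^2+O(Z/K).$$
Iterating proves the assertion when $k$ is a power of two. The intermediate values of $k$ are covered by (3.19). ∎

Condition (3.20) holds with $\kappa=0$ when $C=0$, in particular for Passty's method.

## 4 Hierarchical Minimization and Feasibility Problems

Consider the problem of minimizing $\sum_{i=1}^mf_i+h$ over $\operatorname{argmin}g$. Here the $f_i$ are proper, convex and lower semicontinuous. The functions $h$ and $g$ are convex, with $L_h$- and $L_g$-Lipschitz gradients, and $\min g=0$.

**Corollary 4.1** *Suppose that the strong convexity moduli of the $f_i$ add up to $\gamma>0$, and that $\operatorname{dist}^2(\cdot,\operatorname{argmin}g)\le4\kappa g$ for some $\kappa>0$. Let $u$ satisfy*
$$0\in\sum_i\partial f_i(u)+\nabla h(u)+N_{\operatorname{argmin}g}(u).$$
*Then Theorem 3.3 applies with $A_i=\partial f_i$, $B=\nabla h$, $C=\nabla g$, $\mu=1/L_h$ and $\eta=1/L_g$.*

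*Proof* Cocoercivity follows from the Baillon–Haddad theorem [2]. If $p$ is normal to $\operatorname{argmin}g$ at $u$, then convexity and the growth condition give
$$\varphi_{\nabla g}(u,sp)\le\sup_x\{\langle x,sp\rangle-g(x)\}\le\langle u,sp\rangle+\kappa s^2\|p\|^2 .$$
This is (3.20). ∎

The same order also derandomizes the method of random projections.

**Corollary 4.2** *Let $X_1,\dots,X_m\subset\mathcal H$ be closed convex sets with nonempty intersection $X$. Run $K\ge n^3$ passes of Algorithm 3.1 from $x_0$, with $A_i=N_{X_i}$ and $B=C=0$. Then the mean $z$ of $\psi_1,\dots,\psi_{MK}$ satisfies*
$$\sum_{i=1}^m\operatorname{dist}^2(z,X_i)\lesssim\frac{\log^8(m+1)}K\operatorname{dist}^2(x_0,X).$$

*Proof* Let $u$ be the projection of $x_0$ onto $X$. Firm nonexpansiveness gives $\mathcal E\le2\|x_0-u\|^2$. Let $z_i$ be the mean of the $\psi_t$ with $\omega_t=i$, so that $z_i\in X_i$ for $i\le m$. Apply Theorem 3.1 with $v_i=z_i-z$. The left side of (3.17) equals $K\sum_i\|z_i-z\|^2$, and hence $\sum_i\|z_i-z\|^2\lesssim d^8\mathcal E/K$. ∎

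For $mK$ independently sampled projections, the standard Fejér argument gives the same estimate in expectation, without the logarithm.

## 5 Examples and Lower Bounds

A single family of convex minimization problems in $\mathbb R^3$ gives both lower bounds stated in the introduction.

**Proposition 5.1** *Let $m\ge2$, $K\ge1$ and $B=C=0$.*

(i) *There are strongly monotone subdifferentials $A_1,\dots,A_m$ on $\mathbb R^3$, with solution $u$, and a point $\psi_0$ with $\|\psi_0-u\|^2=V^2/(4\gamma^2K)$, such that*
$$\|\psi_{mK}-u\|\ge\tfrac12\|\psi_0-u\|$$
*after any $mK$ resolvent steps, in any order and with any positive step sizes.*

(ii) *If $K\ge m$ and the order is cyclic, the same holds with $\|\psi_0-u\|^2=m^2V^2/(4\pi^2\gamma^2K)$.*

*Proof* For $0<s<1$, put
$$v_i=-\Big(0,\cos\frac{2\pi i}m,\sin\frac{2\pi i}m\Big),\qquad e_i=(\sqrt{1-s^2},0,0)-sv_i,$$
$$A_i(x)=x+v_i+N_{\mathbb Re_i}(x).$$
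The $e_i$ are unit vectors, the solution is $u=0$, and $\gamma=V^2=m$. A direct calculation gives
$$J_{\alpha A_i}(te_j)=\frac{t\langle e_i,e_j\rangle+\alpha s}{1+\alpha}\,e_i .$$
Start at $\psi_0=se_m$ and put $L=mK$. Suppose that consecutive lines always satisfy $\langle e_i,e_j\rangle\ge1-1/(2L)$. Induction then yields
$$\|\psi_L\|\ge\Big(1-\frac1{2L}\Big)^Ls\ge\frac s2 .$$
For arbitrary $i$ and $j$ we have $\langle e_i,e_j\rangle\ge1-2s^2$, so $s^2=1/(4L)$ proves (i). For cyclic neighbours we have $\langle e_i,e_j\rangle\ge1-2\pi^2s^2/m^2$, so $s^2=m^2/(4\pi^2L)$ proves (ii). ∎

For these starting points, the first term in Theorem 3.3 is negligible when $K$ is large. Thus the rate of Theorem 3.3 is optimal among all orders up to the factor $\log^8(m+1)$. The factor $m^2$ in the analysis of (1.1) is a real property of the cyclic order.

**Example 5.1** Some threshold is needed in Theorem 3.1, however the deterministic passes are chosen. Let $M\ge8$, and let every $S_i$ be the bilateral shift on $\ell^2(\mathbb Z)$. Let $\psi_0$ be a nonnegative tent-shaped unit vector supported on at most $M/2$ consecutive sites, with $\|\psi_0-\psi_1\|\lesssim1/M$. After $K$ passes, and with $u=0$, we have $\mathcal E\lesssim1+K/M$.

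Define $z_i$ and $z$ as in Corollary 4.2. Nonnegativity gives $\|z_i\|^2\ge1/K$, while Young's convolution inequality gives $\|z\|^2\le1/(2K)$. For $v_i=z_i-z$ and $V^2=\sum_i\|v_i\|^2$, it follows that $V^2\ge M/(2K)$. The left side of (3.17) is then
$$KV^2\gtrsim\frac M{\sqrt{M+K}}\,V\sqrt{K\mathcal E}.$$
Hence the term $n^3$ in (3.17) cannot be replaced by anything of smaller order than $M^2/d^8$.

## 6 Conclusions

In long runs of incremental resolvent and projection methods, randomness improves the worst-case guarantee by at most a power of $\log m$. One explicit periodic order replaces the factor $m^2$ of cyclic splitting by $O(\log^8m)$. It does so for all maximally monotone summands in all Hilbert spaces, with or without penalization.

We have not optimized the exponent $8$, and we do not know whether a logarithmic loss is necessary. The main remaining question is whether the exponential threshold $n^3$ can be replaced by a polynomial in $m$.
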